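# Most Specific Generalizations of Examples with Boundedly Many Terms Grow at an Integer Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

The most specific generalization (MSG) of $n$ clauses under θ-subsumption can be exponentially large in $n$, even after reduction. In this paper we determine which rates of growth are possible when every example has a bounded number of terms. The vocabulary and the number of literals are unrestricted. For every non-degenerate class of such samples that is closed under subsamples, there is an integer $k$ such that the worst-case number of terms in the reduced MSG lies between $k^n$ and $k^n n^{O(\log n)}$. In particular, the growth is either quasi-polynomial or at least $2^n$ for every $n$. Up to a constant factor, the same law holds for the number of graph matching MSGs of scenes with a fixed number of objects. For function-free clauses of bounded arity, an MSG within the upper bound can be computed in time polynomial in that bound and the input.

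**Keywords:** Inductive Logic Programming, Most Specific Generalization, Cores of Products, Growth Rates.

## 1 Introduction

Bottom-up learning in first-order logic rests on Plotkin's result that a finite set of clauses has a unique reduced most specific generalization [18]. Whether this MSG is of any use depends on how fast it grows as examples are added. Kietz [14] related the logical approach of Plotkin and Helft [9] to the graph matching approach of Haussler [8], and showed that $n$ examples with two objects each can have a reduced MSG with $2^n$ variables. Constrained atoms [17] and ij-determinate clauses [16] avoid this explosion. Later work treats the MSG as a direct product of structures. It gives further tractable cases [11], and hardness results and exponential lower bounds for the general case [2, 3].

These results concern particular languages. We ask what can happen in an arbitrary one. Can a restriction on the examples lower the growth from $2^n$ to $1.5^n$, or to $2^{\sqrt n}$? Which property of the examples decides the rate?

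We answer both questions for examples with a bounded number of terms, the setting of the lower bounds in [14]. The base of the growth is always an integer, and the remaining factor is at most quasi-polynomial. The integer is the number of alternatives per example that can survive the information supplied by arbitrarily many other examples. So the doubling found by Kietz is the slowest explosion there is. If, for a single $d$, all sets of $d$ examples have a reduced MSG with fewer than $2^d$ terms, then every MSG in the class has quasi-polynomially many terms after reduction.

The closest earlier results concern sets of words. The worst-case size of a projection of such a set to $n$ positions lies between $k^n$ and $k^n n^{O(1)}$ for an integer $k$. This line runs from Karpovsky and Milman [13] and Steele [19] through Huang and Ye [12] to Gao, Ma, Rong and Tran [6]. It corresponds to examples in which no predicate occurs twice, so that nothing can be reduced. In general, the reduced MSG of a subsample is not a projection of the reduced MSG of the sample, and those results do not apply. We know of no earlier restriction of this kind on reduced MSGs.

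Our lower bound borrows the idea of minimal sets from the theory of finite algebras [10]. Our upper bound uses compression by voting [5, 15], which has been applied in a similar way to partial concepts [1] and to list learning [4].

## 2 A Framework for Growth

A clause is a finite set of literals, and $C$ *subsumes* $D$ if $C\theta\subseteq D$ for some substitution $\theta$. A *sample* is a finite nonempty family $E=(e_i)_{i\in I}$ of clauses, the positive examples. An MSG of $E$ is a hypothesis that subsumes every $e_i$ and is subsumed by every other such hypothesis. It is *reduced* if it subsumes no proper subset of itself.

We write $\mathrm{size}(E)$ for the number of different terms, including subterms, in the reduced MSG. In the function-free case this counts variables and constants. If the arity is also bounded, it determines the length up to a polynomial in itself and the number of predicates. Table 1 states the problem.

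> **Given:**
> - a hypothesis language LH, which is either
>   - (P) all first-order clauses, or
>   - (H) all linked Horn clauses whose terms are variables. In this case the examples are linked, function-free Horn clauses with a common head predicate of positive arity.
> - a class $\mathcal S$ of samples, closed under subsamples, in which every example has at most $m$ terms.
>
> **Determine:** $g(n)=\max\{\mathrm{size}(E)\mid E\in\mathcal S \text{ has } n \text{ examples}\}$.
>
> The class is assumed *non-degenerate*: $g(n)$ is defined and positive for all $n$.

*Table 1: The growth problem.*

A Horn clause is linked if every literal is connected to the head through shared terms. The usual choice of $\mathcal S$ is the class of all samples from an example language LE. Background knowledge is covered whenever saturating the examples leaves their number of terms bounded.

**Theorem 1:** In the setting of table 1 there are an integer $k$, $1\le k\le m$, and a constant $c$ such that for all $n\ge2$
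$$k^n\le g(n)\le k^n\,n^{c\log n}.$$

**Corollary 2:** If $g(d)<j^d$ for some integers $d,j\ge2$, then $g(n)\le (j-1)^n n^{O(\log n)}$.

**Proof:** $k^d\le g(d)<j^d$ gives $k\le j-1$. q.e.d.

Here is a simple family of examples. For a set of words $K\subseteq\{1,\dots,m\}^N$ let
$$e_i=\{a_w(X_{w_i})\mid w\in K\},\qquad 1\le i\le N,$$
with one predicate $a_w$ per word. The MSG of a subsample has one variable for each word in the corresponding projection of $K$. It is reduced, since no predicate occurs twice. Now let $K$ consist of the words over $\{1,\dots,k+1\}$ with at most $b$ letters $k+1$, and let $N$ vary. Then $g(n)=\Theta(k^nn^b)$. So every integer occurs as a base, and some factor beyond $k^n$ is necessary.

We prove theorem 1 in the next three subsections.

### 2.1 Clauses as structures

We attach a finite relational structure $A(C)$ to each clause $C$. Its elements are the terms of $C$ and one new element $*$, which will absorb the parts of a product that do not belong to the MSG. For each signed predicate there is a relation holding the argument tuples of its literals in $C$. There is also the unary relation $\{*\}$. The rest depends on LH.

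- (P) Each function symbol $f$, constants included, has a relation. It holds $(t_1,\dots,t_a,f(t_1,\dots,t_a))$ for every such term of $C$, and all tuples whose last entry is $*$.
- (H) Each body predicate also holds of $(*,\dots,*)$.

For $C\in$ LH, the homomorphisms $A(C)\to A(D)$ are exactly the maps induced by substitutions with $C\theta\subseteq D$. Indeed, a homomorphism fixes $*$ and sends no term to $*$. In case (P) this follows by descending from the arguments of literals to their subterms, and in case (H) by following the links from the head.

Fix a sample and put $A_i=A(e_i)$. Each $A_i$ has at most $q=m+1$ elements. For $S\subseteq I$ let $P_S=\prod_{i\in S}A_i$ be the direct product, and let $P=P_I$. A map into a product is a homomorphism if and only if all its components are. So the components of an endomorphism of $P$ may be chosen independently of each other.

A set $X\subseteq P$ is *incompressible* if every endomorphism of $P$ is injective on $X$.

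**Lemma 3:** The largest incompressible subset of $P$ has $\mathrm{size}(E)+1$ elements.

**Proof:** We first give an MSG $G$ with a homomorphism $P\to A(G)$.

In case (P), call an element of $P$ live if it occurs in a predicate relation, or if it is an argument tuple of a live element whose coordinates all have the same outer symbol. Plotkin's construction [18] yields an MSG $G$ with one term for each live element. Send live elements to their terms and all others to $*$. This preserves the predicate relations and $\{*\}$. A tuple in a function relation either has a live last entry, and then all its entries are live and it is preserved, or its image ends in $*$.

In case (H), the elements connected to the head tuple form a linked clause $G$. Every linked generalization of $E$ maps into this part of $P$, so $G$ is an MSG. Again send all other elements to $*$.

Let $C$ be the reduced MSG. We now have homomorphisms $\alpha:A(C)\to P$ and $\beta:P\to A(C)$. Every endomorphism of $A(C)$ is bijective: $C\theta\subseteq C$ forces $C\theta=C$, so a power of $\theta$ fixes every literal and hence every term. For any endomorphism $F$ of $P$ the map $\beta F\alpha$ is therefore bijective. Thus the image of $\alpha$ is incompressible and has $|A(C)|$ elements. No larger set is incompressible, because the image of $\alpha\beta$ has at most $|A(C)|$ elements. q.e.d.

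Next we describe how some examples act on another one. For $T\subseteq I$, $w\in P_T$ and $i\notin T$ let
$$M_i(w)=\{\,x\mapsto h(w,x)\mid h:P_{T\cup\{i\}}\to A_i\text{ is a homomorphism}\,\}.$$
This set of maps on $A_i$ contains the identity and is closed under composition. It can only grow when $w$ is extended to further coordinates.

A *$j$-box* on $S$ is a set $\prod_{i\in S}B_i$ with $B_i\subseteq A_i$ and $|B_i|=j$. Its *dimension* is $|S|$. It is *rigid* if, for every $i\in S$ and every $u\in\prod_{l\in S\setminus\{i\}}B_l$, all maps in $M_i(u)$ are injective on $B_i$. Dropping coordinates preserves rigidity.

For instance, suppose $e_i$ has two objects, the relation $r_i$ swaps them, and each other $r_l$ is the identity on them, as in [14, Theorem 7]. Two points of the resulting 2-box that differ only at $i$ are joined by $r_i$. No object of $e_i$ has an $r_i$-loop, so the box is rigid. In contrast, if $e_i=e_l$, then a projection puts a constant map into $M_i(u)$.

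The integer of theorem 1 will be
$$k=\max\{\,j\mid\text{samples of }\mathcal S\text{ have rigid }j\text{-boxes of arbitrarily large dimension}\,\}.\tag{1}$$

### 2.2 Rigid boxes force growth

Rigidity only keeps apart points that differ in one coordinate. An endomorphism might still merge points that differ in several. We show that a sufficiently large rigid box produces another box on which this cannot happen.

**Theorem 4:** If a sample has a rigid $k$-box of dimension at least $s^2k^sq^q$, then for some set $S$ of $s$ examples, $P_S$ has an incompressible set of at least $k^s$ elements.

**Proof:** Let the box be $\prod_{i\in U}B_i$, and write $B_T=\prod_{i\in T}B_i$.

*Step 1: We make the sets $M_i$ stable.* For $0\le t<|U|$ choose uniformly $i\in U$, a $t$-set $W\subseteq U\setminus\{i\}$ and $w\in B_W$. Let $f(t)$ be the expected value of $|M_i(w)|$. Then $f$ is nondecreasing and $1\le f\le q^q$.

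Put $R=sk^{s-1}q^q$, so that $R(s-1)<|U|$. Among the $R$ consecutive steps of length $s-1$ starting at $0$, one satisfies
$$f(t+s-1)-f(t)<\frac1{sk^{s-1}}.$$
Choose uniformly disjoint sets $W,S\subseteq U$ of sizes $t$ and $s$, and $w\in B_W$. The nonnegative integer
$$\sum_{i\in S}\ \sum_{u\in B_{S\setminus\{i\}}}\bigl(|M_i(w,u)|-|M_i(w)|\bigr)$$
has expectation $sk^{s-1}(f(t+s-1)-f(t))<1$. Fix a choice for which it is zero, and write $M_i=M_i(w)$. Then
$$M_i(w,u)=M_i\qquad\text{for all }i\in S,\ u\in B_{S\setminus\{i\}}.\tag2$$

*Step 2: We pass to minimal images.* Let $O_i=\{\varphi(b)\mid\varphi\in M_i,\ b\in B_i\}$. This set contains $B_i$ and is closed under $M_i$.

Equation (2) extends to all $u\in\prod_{l\in S\setminus\{i\}}O_l$. To see this, write $u_l=h_l(w,b_l)$ with $b_l\in B_l$ and $h_l$ a homomorphism. Substituting the $h_l$ into a homomorphism $P_{W\cup S}\to A_i$ gives another homomorphism. Hence $M_i\subseteq M_i(w,u)\subseteq M_i(w,b)=M_i$.

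Choose $\varepsilon_i\in M_i$ with $|\varepsilon_i(O_i)|$ minimal, and put $Q_i=\varepsilon_i(O_i)\subseteq O_i$. By rigidity $\varepsilon_i$ is injective on $B_i$, so $|Q_i|\ge k$. By minimality every map in $M_i$ is injective on $Q_i$. Let $Q=\prod_{i\in S}Q_i$.

*Step 3: We eliminate one coordinate at a time.* Call a map $G:Q\to Q$ admissible if each component has the form $G_i(y)=h_i(w,y)$ for a homomorphism $h_i:P_{W\cup S}\to A_i$. Admissible maps are closed under composition. The inverse of a bijective admissible map is one of its powers, so it is admissible too. By step 2, $G_i$ is injective in $y_i$ when the other arguments are fixed.

We claim that every admissible $G$ is bijective. We use induction on the number of $i$ for which $G_i$ is not the projection $y\mapsto y_i$. If there is none, $G$ is the identity. Otherwise take such an $i$, and let $G'$ replace $y_i$ by $G_i(y)$ and keep all other coordinates. Then $G'$ is admissible and bijective. In the admissible map $G\circ G'^{-1}$, component $i$ is the projection. Every component that was a projection in $G$ remains one, because $G'^{-1}$ changes only coordinate $i$. By induction $G\circ G'^{-1}$ is bijective, and so is $G$.

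Finally let $F$ be an endomorphism of $P_S$. For $y\in Q$, step 2 shows that $F_i(y)=\varphi(y_i)$ for some $\varphi\in M_i$, so $F_i(y)\in O_i$. Hence $y\mapsto(\varepsilon_i(F_i(y)))_{i\in S}$ is admissible and therefore injective. So $F$ is injective on $Q$. q.e.d.

### 2.3 Without rigid boxes the MSG is small

We use the following counting result of Karpovsky and Milman [13] and Steele [19]. Let $K\subseteq B_1\times\dots\times B_\ell$, where all $|B_\tau|=j$. If no projection of $K$ to $d$ positions is onto, then
$$|K|\le\sum_{a<d}\binom{\ell}{a}(j-1)^{\ell-a}\le(\ell+1)^d(j-1)^\ell.\tag3$$

For $Z\subseteq P$ let $Z_i$ be its projection to $A_i$. The next lemma holds for any sample of $n$ examples with $|A_i|\le q$, without treating $q$ as a constant.

**Lemma 5:** There is a polynomial $p$ with the following property. Let $j\ge2$, and suppose the sample has no rigid $j$-box of dimension $d$. Then $P$ can be partitioned into at most
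$$\Lambda=\exp\bigl(p(j,d)\log^2(2nq)\bigr)$$
classes such that, for every class $Z$, every $i$ and every $j$-set $B\subseteq Z_i$, there are

- a set $T$ of $d-1$ examples other than $i$, on which all members of $Z$ have the same value $w$, and
- a map in $M_i(w)$ that is not injective on $B$.

**Proof:** An *item* is a pair $(i,B)$ with $B\subseteq A_i$ and $|B|=j$. There are at most $nq^j$ items, and we may assume there is at least one. A point $z\in P$ *fits* the item if $z_i\in B$. Every point then fits some item.

Let $\ell$ be the least positive integer with $(\ell+1)^d(j-1)^\ell\le(j-\frac12)^\ell$. Then $\ell=O(jd\log(jd))$. Put $\gamma=1/(2j^2)$.

*Step 1: Scores on a list.* Take a list of items $(i_1,B_1),\dots,(i_\ell,B_\ell)$ and a word $u\in\prod_\tau B_\tau$. Call position $\tau$ *settled* if

- (a) another position has the example $i_\tau$, or
- (b) some $d-1$ other positions, with distinct examples different from $i_\tau$, carry letters $w$ such that a map in $M_{i_\tau}(w)$ is not injective on $B_\tau$.

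Whether $\tau$ is settled does not depend on $u_\tau$. Let $K$ be the set of words with no settled position. If $K$ is nonempty, the examples in the list are distinct. The box on any $d$ positions is then not rigid, so some word on these positions has no extension in $K$. By (3), $|K|\le(j-\frac12)^\ell$.

For $b\in B_\tau$, let $\pi_\tau(b)$ be the fraction of the words of $K$ beginning with $u_1\dots u_{\tau-1}$ that continue with $b$. If no word of $K$ has this beginning, let $\pi_\tau$ be uniform. The *score* of position $\tau$ is
$$\pi_\tau(u_\tau)-\frac1j+\begin{cases}\ell&\text{if }\tau\text{ is settled},\\0&\text{otherwise.}\end{cases}$$

The average score over the $\ell$ positions is always at least $\gamma$. If $u\notin K$, some position is settled and the average is at least $1-1/j$. If $u\in K$, then $\prod_\tau\pi_\tau(u_\tau)=1/|K|$. By the inequality of arithmetic and geometric means, the average score is then at least $1/(j-\frac12)-1/j\ge\gamma$.

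*Step 2: A few hints serve all items.* A *hint* consists of a position $\tau$, together with items and letters for the other $\ell-1$ positions. It is *true of* $z$ if its letters are the corresponding coordinates of $z$. Inserting an item $(i,B)$ at the empty position determines whether that position is settled, and determines a probability distribution $\pi_\tau$ on $B$. If $z$ fits the item, inserting the letter $z_i$ as well gives a score.

Fix $z$ and any distribution on the items that $z$ fits. Draw $\ell$ items independently, label them by $z$, and choose $\tau$ uniformly. By step 1 the expected score is at least $\gamma$. The item at $\tau$ is independent of the hint formed by the rest. So some hint true of $z$ has expected score at least $\gamma$ against the given distribution.

By the minimax theorem, there is a distribution on the hints true of $z$ whose expected score is at least $\gamma$ on every item that $z$ fits. Draw
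$$L=\lceil(\ell+1)^2\gamma^{-2}\ln(nq^j)\rceil$$
hints independently from it. Scores lie in an interval of length $\ell+1$. By Hoeffding's inequality, the total score on a given item is nonpositive with probability at most $(nq^j)^{-2}$. Hence there is a sequence of $L$ hints true of $z$ with positive total score on every item that $z$ fits.

*Step 3: The partition.* Choose such a sequence for each $z$, and group the points by their sequences. There are at most $\ell(jnq^j)^\ell$ hints, so the number of classes is bounded as claimed.

Let $Z$ be a class and $B\subseteq Z_i$ a $j$-set. Suppose none of the $L$ hints of $Z$ settles $(i,B)$. Each $b\in B$ equals $z_i$ for some $z\in Z$, so the $L$ distributions give $b$ total probability greater than $L/j$. Summing over $B$ gives $L>L$, a contradiction.

So some hint settles $(i,B)$. Case (a) is impossible, since $z_i$ would then be constant on $Z$. Case (b) supplies $T$, $w$ and the required map. q.e.d.

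Call an endomorphism of $P$ *$d$-local* if each component $i$ is given by a homomorphism $P_S\to A_i$ with $i\in S$ and $|S|\le d$. A set is *$d$-locally incompressible* if every composition of such endomorphisms is injective on it. Incompressible sets have this property. It passes to subsets and to images under $d$-local endomorphisms.

**Theorem 6:** Suppose a sample of $n$ examples has no rigid $(k+1)$-box of dimension $d$, where $k\ge1$. Let $\Lambda$ be as in lemma 5 with $j=k+1$. Then every $d$-locally incompressible set $X$ satisfies $|X|\le k^n\Lambda^q$. If $k=1$, then $|X|\le\Lambda$.

**Proof:** We show by induction on $r\ge k$ that $|X|\le k^n\Lambda^{r-k}$ whenever all $|X_i|\le r$. This is clear for $r=k$.

Let $r>k$, and let $Y=X\cap Z$ for a class $Z$ of lemma 5. For each $i$ with $|Y_i|>k$, apply the lemma to a $(k+1)$-subset of $Y_i$. Let $F_i$ be the homomorphism that defines the resulting map $\varphi\in M_i(w)$. All members of $Y$ extend $w$, so $F_i(Y)=\varphi(Y_i)$, which is smaller than $Y_i$. For the other $i$ let $F_i$ be the projection.

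The endomorphism $F$ is $d$-local. So $F(Y)$ is $d$-locally incompressible, has $|Y|$ elements, and has projections of size at most $r-1$. By induction $|Y|\le k^n\Lambda^{r-1-k}$. Summing over the classes completes the induction.

If $k=1$, apply the same construction to a set $Y$ of two points in one class. Then $F(Y)$ is a single point. So $X$ meets each class at most once. q.e.d.

**Proof of theorem 1:** Define $k$ by (1). It exists, since 1-boxes are rigid and no box has sides larger than $q$. For some $d$, no sample of $\mathcal S$ has a rigid $(k+1)$-box of dimension $d$. Lemma 3 and theorem 6 give the upper bound.

Lemma 3 and theorem 4 give $g(n)\ge k^n-1$ for every $n$. The MSG of a sample can be formed from the reduced MSGs of its parts, and each of its terms then comes from a tuple of their terms. Hence $g(n)^a\ge g(an)\ge k^{an}-1$ for all $a$. For $k\ge2$, letting $a$ grow gives $g(n)\ge k^n$. For $k=1$ this is non-degeneracy. Finally, $k\le g(1)\le m$. q.e.d.

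The last part of theorem 6 is also informative when the examples are large.

**Corollary 7:** For arbitrary $n$, $m$ and $d$, a sample of $n$ examples with at most $m$ terms each and no rigid 2-box of dimension $d$ has size at most $\exp\bigl(\mathrm{poly}(d)\log^2(2nm)\bigr)$.

### 2.4 The logical and the graph matching view compared

Consider *scenes* with exactly $m$ objects, described by any number of attributes and relations. In the graph matching view, a hypothesis is a set of atoms whose variables must be matched to different objects. As in [14], one hypothesis is more specific than another if it contains a copy of it. A sample can have many MSGs, so the quantity that grows is their number.

Let $\mathcal S$ be a class of samples of such scenes, closed under subsamples and containing samples of every size. Let $h(n)$ be the largest number of graph matching MSGs, up to renaming, of a sample of $n$ scenes.

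**Theorem 8:** There is an integer $k$, $1\le k\le m!$, with $k^n/m!\le h(n)\le k^nn^{O(\log n)}$ for $n\ge2$.

**Proof:** Every MSG has $m$ variables, say $x_1,\dots,x_m$. Replace a scene by a clause with one variable $Y_\beta$ for each bijection $\beta$ from these variables to its objects. The clause contains $o(Y_\beta)$, and it contains $o_\alpha(Y_\beta)$ for each atom $\alpha$ over $x_1,\dots,x_m$ that is true under $\beta$.

All these predicates are unary. So the reduced MSG of the new clauses has one variable for each inclusion-maximal set of atoms that matches all scenes. These sets are the graph matching MSGs, each occurring under at least one and at most $m!$ namings of its variables. Now apply theorem 1 to the new clauses. q.e.d.

In Helft's logical view, a scene $e$ is a Horn clause with head $+(e)$. Its body contains the descriptors, a literal $part(e,o)$ for each object, and $o\ne o'$ for any two different objects. We record inequalities between objects only. Theorem 1 applies with language (H), and here we can say which integers occur. We use the theorem of Greenwell and Lovász [7]: for $m\ge3$, every proper $m$-colouring of a direct power of the complete graph $K_m$ is a permutation of one coordinate.

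**Theorem 9:** For scenes with exactly $m\ge3$ objects in Helft's view, either $g$ is bounded or $g(n)=m^n+1$ for all $n$.

**Proof:** The unreduced MSG has a head variable and one variable for each of the $m^n$ tuples of objects. Each component of an endomorphism preserves the inequalities, so it is a permutation of one coordinate. Choose an endomorphism $F$ with smallest image, and let $R$ be the set of coordinates it uses. The reduced MSG has $m^{|R|}+1$ variables.

Take any subsample of $R$. An endomorphism of its unreduced MSG extends by the identity to the whole sample. If it were not bijective, following the extension by $F$ would give a smaller image. So every subsample of $R$ with $s$ scenes has size $m^s+1$. The two cases of the theorem correspond to $|R|$ being bounded or unbounded on $\mathcal S$. q.e.d.

The two views can have different rates on the same scenes. For $1\le i<N$, let $e_i$ have three objects. The first has the attributes $a_1,\dots,a_i$, the second has $a_{i+1},\dots,a_N$, and the third has none.

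Any $n$ of these scenes cut the attributes into $n+1$ intervals. One graph matching MSG describes two objects by the first and the last interval. Each of the others describes one object by a middle interval. So $h(n)=n$. On the other hand, no bijection between two different scenes preserves all attributes. In the proof of theorem 9, component $i$ must therefore use coordinate $i$, and $g(n)=3^n+1$.

For two-object scenes with attributes only, Kietz identifies Helft's MSG with the union of Haussler's MSGs [14, Theorem 4]. This example shows that with three objects the first can be exponentially larger than the second.

### 2.5 Computing a short MSG

Reducing a clause is NP-hard in general, so a small reduced MSG need not be easy to find. Theorem 6, however, uses only homomorphisms that involve at most $d$ examples. These can be tabulated in advance.

**Theorem 10:** Fix a class as in table 1 with language (P), whose examples are function-free and have bounded arity. Let $k$ be as in theorem 1. An MSG of $n\ge2$ examples with at most $k^nn^{O(\log n)}$ terms, not necessarily reduced, can be computed in time polynomial in this bound and the input length.

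**Proof:** Take $d$ from the proof of theorem 1. First list all homomorphisms $P_S\to A_i$ with $i\in S$ and $|S|\le d$. As $q$ and $d$ are constants, this takes polynomial time.

Process the examples in turn. Maintain an MSG $C$ of those seen so far, together with homomorphisms $\theta_i:A(C)\to A_i$. Add the next example by Plotkin's construction, which multiplies the number of terms by at most $m$. Then shorten $C$ as follows.

For two terms $x\ne y$ of $C$, compute the least sets $R_i\subseteq A_i^2$ with these properties:

- $R_i$ contains $(\theta_i(x),\theta_i(y))$.
- If $h:P_S\to A_i$ is a listed homomorphism on examples seen so far, and $(a_l,b_l)\in R_l$ for all $l\in S$, then $(h(a),h(b))\in R_i$.

At most $nq^2$ pairs are inserted. With each, store a homomorphism $A(C)\to A_i$ that sends $(x,y)$ to it, obtained by composing $h$ with those stored before.

Suppose every $R_i$ contains a pair with equal entries. Then the stored homomorphisms show that $x$ and $y$ are not two different constants, and that $C$ still subsumes all examples seen so far after they are unified. The resulting clause is subsumed by $C$, so it is again an MSG. Replace $C$ by it, take the stored homomorphisms as the new $\theta_i$, and repeat.

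Eventually no pair passes this test. A composition of $d$-local endomorphisms sends the points $(\theta_i(x))_i$ and $(\theta_i(y))_i$ to points whose $i$-th coordinates form a pair in $R_i$. So these points are different, and no such composition merges them. The terms of $C$ thus form a $d$-locally incompressible set, and theorem 6 bounds their number. Since the arity is bounded, the number of literals and the running time are polynomial in this bound and the input length. q.e.d.

## 3 Conclusion

We have shown that, for examples with boundedly many terms, the worst-case growth of the reduced MSG has an integer base, determined by the rigid boxes of the examples. A restriction that brings the growth below $k^n$ for a single sample size lowers the base by at least one. The same kind of law governs the number of graph matching MSGs, although the two views can have different bases on the same scenes. When the base is 1, an MSG of function-free examples of bounded arity can be computed in quasi-polynomial time.

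Two questions remain open. The factor beyond $k^n$ can be any fixed power of $n$, but we do not know whether it is always polynomial. For examples of unbounded size we have only the sufficient condition of corollary 7. A converse would need a version of theorem 4 with much weaker dependence on $q$ and $s$.
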